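\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bbm,hyperref}
\usepackage[margin=2.4cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\hi}{\mathcal{H}}
\newcommand{\hik}{\mathcal{K}}
\newcommand{\bo}{\mathcal{B}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title[Elementary proofs for quantum Markov chains]{Elementary proofs of identifiability and local asymptotic normality for quantum Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gu\c{t}\u{a} and Kiukas proved that the stationary output of a primitive quantum Markov chain determines its Kraus operators up to a phase and a unitary conjugation, and that the output is locally asymptotically normal. We give short, self-contained proofs of both theorems. For the first, we read the normalisation of the Kraus operators as a linear relation between their products. The output carries this relation from one chain to the other, where it produces the unitary. Only the support of a single finite output state is used. For the second, a change of gauge and a telescoping sum reduce the problem to independent copies of one pure state. This replaces second order perturbation theory, and needs only one derivative at one point.
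\end{abstract}

\maketitle

\section{Introduction}

An open quantum system is often observed only through what it emits. The basic discrete time model of this situation is the quantum Markov chain, in which a memory $\hi=\mathbb C^D$ meets a stream of fresh noise units $\hik=\mathbb C^k$, each encounter being described by an isometry $V:\hi\to\hi\otimes\hik$. System identification asks what the outgoing units reveal about $V$. For primitive chains, Gu\c{t}\u{a} and Kiukas \cite{GK} answered this with two theorems, one on identifiability and one on estimation. The purpose of this paper is to prove both by simpler means.

The first theorem \cite[Theorem 2]{GK} says that primitive isometries $V_1,V_2$ have the same stationary output exactly when their Kraus operators $K_i,L_i$ satisfy
$$
L_i=c\,U^*K_iU
$$
for a phase $c$ and a unitary $U$. Uniqueness results of this type go back to Fannes, Nachtergaele and Werner \cite{FNW94}. The proof in \cite{GK} computes the asymptotic overlap of the two outputs, deduces that the mixed transition operator $X\mapsto\sum_iK_i^*XL_i$ has an eigenvalue on the unit circle, and then analyses the equality cases of two Schwarz inequalities. This route is also followed in \cite[Section 4.9]{BCJP}, and a related one for matrix product states in \cite{VWV}. For matrix product states there are algebraic proofs as well. They compare canonical forms along a long chain \cite{PVWC}, or construct an algebra isomorphism and apply the Skolem--Noether theorem \cite{MGPSC}.

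Our proof (Theorem \ref{th.equiv}) needs none of these tools. The output state is a Gram matrix of products of Kraus operators, so it records the linear relations between them. We apply this to the relation
$$
K_iX=\sum_j(K_iXK_j^*)K_j ,
$$
which merely restates that $V_1$ is an isometry. Its counterpart for $V_2$ yields a linear map on a space of operators $\hi_1\to\hi_2$, and any eigenvector of that map is a multiple of $U^*$.

The second theorem \cite[Theorems 3--7]{GK} concerns a smooth family $V_\theta$. On the scale $\theta=\theta_0+u/\sqrt n$, the first $n$ output units are statistically equivalent, as $n\to\infty$, to a coherent state with mean proportional to $u$. The original proof expands a deformed transition operator to second order and invokes a perturbation theorem from \cite{Guta}. We show that in a suitable gauge a first order estimate suffices to replace the chain by $n$ independent copies of a pure state (Theorem \ref{th.overlap}). A single isometry on the output then handles all four statistical models considered in \cite{GK} (Theorem \ref{th.lan}).

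Section \ref{sec.chains} sets up the notation and proves the two standard facts that we use. Section \ref{sec.equiv} completes the proof of identifiability. Section \ref{sec.models} recalls convergence of statistical models, and section \ref{sec.lan} treats local asymptotic normality, with two proofs postponed to section \ref{sec.proofs}.

Several ingredients are borrowed. Inserting $\sum_jK_j^*K_j=\id$ is a familiar device in the theory of parent Hamiltonians \cite{FNW92,PVWC}, and the extraction of one intertwiner from a finite dimensional family is modelled on \cite[Section 3.2.5]{PVWC}. The gauge in section \ref{sec.lan} comes from the geometry of matrix product states \cite{HMOV}; it was used in \cite{GK17,GKG} to express the Fisher information as a squared norm. That normalisation can substitute for a second derivative is the idea behind Le Cam's differentiability in quadratic mean \cite{Pollard}. Periodic chains, which lie outside both \cite{GK} and this paper, are treated in \cite{BCJP,GKG}.

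\section{Primitive quantum Markov chains}\label{sec.chains}

\subsection{Output state and convergence to stationarity}

Write $V\varphi=\sum_{i=1}^kK_i\varphi\otimes|i\rangle$, so that $\sum_iK_i^*K_i=\id$. For a word $w=(i_1,\dots,i_n)$ of length $|w|=n$ put $K_w:=K_{i_n}\cdots K_{i_1}$. The $n$-step isometry and the transition operator on $\bo(\hi)$ are
$$
V(n)\varphi:=\sum_{|w|=n}K_w\varphi\otimes|w\rangle,\qquad T(X):=V^*(X\otimes\id)V=\sum_iK_i^*XK_i .
$$
We give $\bo(\hi)$ the operator norm, and maps on $\bo(\hi)$ the induced norm.

\begin{definition}
The isometry $V$ is \emph{primitive} if, for some $m$, the operator $T^m(X)$ is positive definite for every nonzero $X\geq0$.
\end{definition}

Let $V$ be primitive and let $\omega(X)=\tr[\rho X]$ be a stationary state, that is, $\omega\circ T=\omega$. (Any limit point of the time averages of a state is stationary.) With $Q(X):=X-\omega(X)\id$, we have
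\begin{equation}\label{eq.mixing}
\rho>0,\qquad \kappa:=\sum_{n\geq0}\|T^nQ\|<\infty .
\end{equation}
This belongs to quantum Perron--Frobenius theory \cite{EHK,SPWC}, and Doeblin's classical argument proves it directly. First, $\omega(X)=\omega(T^m(X))>0$ for nonzero $X\geq0$. Next, by compactness there is $\epsilon>0$ with $\epsilon\id\leq T^m(X)\leq\id$ for all $X\geq0$ of norm one. Thus $T^m$ shrinks the distance between the extreme eigenvalues of any selfadjoint $X$ by a factor $1-\epsilon$. As $\omega(X)$ lies between the extreme eigenvalues of $T^n(X)$, the norms $\|T^nQ\|$ decay exponentially.

In particular $T^n(X)\to\omega(X)\id$, so $\omega$ is unique and the fixed points of $T$ are scalars. The stationary output state is
\begin{equation}\label{eq.output}
\rho_V(n):=\tr_\hi[V(n)\rho V(n)^*]=\sum_{|w|=|w'|=n}\omega(K_{w'}^*K_w)\,\kb{w}{w'} .
\end{equation}

\subsection{Products of Kraus operators}

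The second fact is also well known \cite{FNW92,SPWC}.

\begin{lemma}\label{lem.span}
If $V$ is primitive and $n$ is large, the operators $K_w$ with $|w|=n$ span $\bo(\hi)$.
\end{lemma}

\begin{proof}
For an orthonormal basis $(e_a)$ of $\hi$ and $Y\in\bo(\hi)$,
$$
\sum_{|w|=n}|\tr[YK_w]|^2=\sum_{a,b}\langle e_a|T^n(Y^*\kb{e_a}{e_b}Y)|e_b\rangle\longrightarrow\omega(Y^*Y).
$$
The limit is a positive definite form on a finite dimensional space, so the left side is positive definite for large $n$. Then no nonzero linear functional annihilates all the $K_w$.
\end{proof}

\section{Chains with the same stationary output}\label{sec.equiv}

We can now characterise the chains that the output fails to distinguish.

\begin{definition}
Two primitive isometries $V_l:\hi_l\to\hi_l\otimes\hik$, $l=1,2$, are \emph{equivalent} if $\rho_{V_1}(n)=\rho_{V_2}(n)$ for every $n$. The dimensions of $\hi_1$ and $\hi_2$ are finite, and are not assumed to be equal.
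\end{definition}

\begin{theorem}\label{th.equiv}
Let $V_1,V_2$ be primitive, with Kraus operators $K_i$ and $L_i$. Choose $\ell$, by Lemma \ref{lem.span}, such that the $K_w$ with $|w|=\ell$ span $\bo(\hi_1)$. Each of the following conditions implies the others:
\begin{itemize}
\item[(i)] $V_1$ and $V_2$ are equivalent;
\item[(ii)] $\ker\rho_{V_1}(\ell+1)\subset\ker\rho_{V_2}(\ell+1)$;
\item[(iii)] $V_2=c\,(U^*\otimes\id)V_1U$ for a unitary $U:\hi_2\to\hi_1$ and a number $c$ with $|c|=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (iii) we have $L_w=c^{|w|}U^*K_wU$ and $\rho_2=U^*\rho_1U$, so \eqref{eq.output} gives (i). Clearly (i) implies (ii). Assume (ii).

By \eqref{eq.output}, the expectation of $\rho_{V_1}(n)$ in the vector $\sum_w\bar a_w|w\rangle$ is $\omega_1(X^*X)$ with $X=\sum_wa_wK_w$. It vanishes exactly when $X=0$, and likewise for $V_2$. Hence \emph{every linear relation between the $K_w$ of length $\ell+1$ also holds between the $L_w$}. The same follows for length $\ell$: multiply the relation by $K_i$, transfer it, multiply by $L_i^*$ and sum over $i$. So $\pi(K_w):=L_w$, $|w|=\ell$, defines a linear map $\pi:\bo(\hi_1)\to\bo(\hi_2)$. It is nonzero because $\sum_wL_w^*L_w=\id$.

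In the identity $K_iX=\sum_j(K_iXK_j^*)K_j$, expand $X$ and $K_iXK_j^*$ in products of length $\ell$. The result is a relation of length $\ell+1$, and transferring it gives
$$
L_i\,\pi(X)=\sum_j\pi(K_iXK_j^*)\,L_j .
$$
Put $X=\kb xy$ and apply both sides to $\xi\in\hi_2$. In terms of the operators $Z_{y,\xi}:\hi_1\to\hi_2$ defined by $Z_{y,\xi}\,x:=\pi(\kb xy)\xi$, this reads
$$
L_i\,Z_{y,\xi}=\Big(\sum_jZ_{K_jy,\,L_j\xi}\Big)K_i\qquad\text{for all }i .
$$
Thus for every $Z$ in the span $\mathcal M\neq\{0\}$ of the $Z_{y,\xi}$ there is $Z'\in\mathcal M$ with $L_iZ=Z'K_i$ for all $i$. Choose $Z'$ on a basis of $\mathcal M$, extend linearly, and take an eigenvector $Z\neq0$ of the map $Z\mapsto Z'$, with eigenvalue $c$. Then
$$
L_iZ=c\,ZK_i,\qquad\text{and so}\qquad Z^*Z=\sum_i(L_iZ)^*L_iZ=|c|^2\,T_1(Z^*Z).
$$
Applying $\omega_1$ gives $|c|=1$. Therefore $Z^*Z$ is fixed by $T_1$, hence scalar, and we may rescale $Z$ to an isometry. Its range is invariant under all $L_i$, so it equals $\hi_2$ by Lemma \ref{lem.span}. This is (iii) with $U=Z^*$.
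\end{proof}

\begin{remark}
The quantum Wielandt inequality \cite{SPWC} allows $\ell=(D^2-d+1)D^2$, where $D=\dim\hi_1$ and $d$ is the dimension of the span of the $K_i$. So $\ell+1$ units determine the chain, where \cite[Remark 1]{GK} asks for $2\ell$. The length $\ell+1$ is the one known from parent Hamiltonians \cite{FNW92}, and in Theorem \ref{th.equiv} it cannot be lowered to $\ell$. Indeed, let $K_i=\sigma_i/2$ for $i=0,\dots,3$, with $\sigma_0=\id$ and the Pauli matrices, and obtain the $L_i$ by changing the sign of $K_0$ only. We may take $\ell=1$, and both one-unit outputs equal $\id/4$. But (iii) would force $c=-1$ and $U^*\sigma_jU=-\sigma_j$ for $j=1,2,3$, contradicting $\sigma_1\sigma_2\sigma_3=i\id$.
\end{remark}

\section{Interlude on the convergence of statistical models}\label{sec.models}

A quantum statistical model is a family of states indexed by an unknown parameter $u$. We use the same two notions of convergence as \cite{GK}.

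\begin{definition}
Pure state models $\{\psi_u(n)\}$ converge \emph{weakly} to $\{\psi_u\}$ if, after a choice of phases, $\langle\psi_u(n)|\psi_v(n)\rangle\to\langle\psi_u|\psi_v\rangle$ for all $u,v$. Models $\{\sigma_u(n)\}$ converge \emph{strongly} to $\{\sigma_u\}$ if there are channels $\Phi_n,\Phi_n'$ such that
$$
\sup_u\|\Phi_n(\sigma_u(n))-\sigma_u\|_1\to0,\qquad\sup_u\|\Phi_n'(\sigma_u)-\sigma_u(n)\|_1\to0 .
$$
\end{definition}

For strong convergence it is enough to find isometries $J_n$ and a fixed state $\nu$ such that
\begin{equation}\label{eq.criterion}
\sup_u\|J_n\sigma_u(n)J_n^*-\nu\otimes\sigma_u\|_1\to0 .
\end{equation}
In that case $\Phi_n$ applies $J_n$ and discards the first factor. In the other direction, $\Phi_n'$ appends $\nu$ and undoes $J_n$ by the channel $Y\mapsto J_n^*YJ_n+\tr[(\id-J_nJ_n^*)Y]\nu_n$, with $\nu_n$ any state. Both errors vanish because channels contract the trace distance.

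The isometries will come from the next lemma, a variant of \cite[Lemma 5]{GK} that we prove in section \ref{sec.proof.gram}.

\begin{lemma}\label{lem.gram}
Let $(x_\tau)$ be a family of vectors forming a compact subset of an infinite dimensional Hilbert space $\mathcal L$, and let $(x_\tau(n))$ be families in finite dimensional Hilbert spaces $\mathcal L_n$. If $\langle x_\tau(n)|x_{\tau'}(n)\rangle\to\langle x_\tau|x_{\tau'}\rangle$ uniformly in $\tau,\tau'$, then there are isometries $J_n:\mathcal L_n\to\mathcal L$ with $J_nx_\tau(n)\to x_\tau$ uniformly in $\tau$.
\end{lemma}

\section{Local asymptotic normality of the output}\label{sec.lan}

We place the reference parameter $\theta_0$ at the origin. Let $t\mapsto V_t$ be a family of isometries that is differentiable at $0$, with derivative $\dot V$. We assume that $V:=V_0$ is primitive, and keep the symbols $T,\omega,\rho$ for this chain.

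\subsection{The four output models}

For unit vectors $\varphi,\eta\in\hi$ and $t=u/\sqrt n$, consider the following models with local parameter $u$:
\begin{itemize}
\item[(a)] the joint state of system and output, $\Psi_{u,\varphi}(n):=V_t(n)\varphi$;
\item[(b)] the output alone, $\tr_\hi\kb{\Psi_{u,\varphi}(n)}{\Psi_{u,\varphi}(n)}$;
\item[(c)] the stationary output $\tr_\hi[V_t(n)\rho_tV_t(n)^*]$, where $\rho_t$ is a stationary state of $V_t$;
\item[(d)] the conditional output, obtained by normalising $\psi_{u,\eta,\varphi}(n):=(\langle\eta|\otimes\id)\Psi_{u,\varphi}(n)$.
\end{itemize}
Their inner products are governed by the maps $T_{u,v;n}(X):=V_s^*(X\otimes\id)V_t$, where $s=u/\sqrt n$ and $t=v/\sqrt n$, since
$$
T_{u,v;n}^n(X)=V_s(n)^*(X\otimes\id)V_t(n).
$$

\subsection{A choice of gauge}

Differentiating $V_t^*V_t=\id$ shows that $M:=iV^*\dot V$ is selfadjoint. Multiplying $V_t$ by $e^{ibt}$ changes none of the models and replaces $M$ by $M-b\id$. As in \cite{GK}, we therefore assume $\omega(M)=0$. By \eqref{eq.mixing} the series $H:=\sum_{j\geq0}T^j(M)$ converges to a selfadjoint solution of $H-T(H)=M$. Define
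$$
W_t:=(e^{-itH}\otimes\id)V_te^{itH},\qquad\text{so that}\qquad\dot W=\dot V-i(H\otimes\id)V+iVH .
$$
This family has two useful properties:
\begin{equation}\label{eq.gauge}
V^*\dot W=i(H-T(H)-M)=0,\qquad\|W_t(n)-V_t(n)\|\leq2|t|\,\|H\|\quad\text{for all }n .
\end{equation}
The second holds because the inner unitaries cancel, leaving $W_t(n)=(e^{-itH}\otimes\id)V_t(n)e^{itH}$. We set
$$
F:=4\,\omega(\dot W^*\dot W),\qquad\beta(t):={\rm Im}\,\omega(V^*W_t),\qquad\alpha_n(u):=n\beta(u/\sqrt n).
$$

To compare $F$ with the constant in \cite{GK}, we recall the Markov variance. For $B:\hi\to\hi\otimes\hik$, let $V(n;B)$ be the sum of the $n$ operators obtained from the product $V(n)$ by putting $B$ in place of one factor $V$. For $X\in\bo(\hi\otimes\hik)$ with $\omega(V^*XV)=0$, the Markov variance is
$$
(X,X)_V:=\lim_{n\to\infty}\frac1n\|V(n;XV)\varphi\|^2 .
$$
This is the limiting second moment of the fluctuation operator of $X$ in \cite{GK}, written in the Schr\"odinger picture. We need it only for the generator $G^*:=i\dot VV^*$, for which the existence of the limit is proved below.

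\subsection{The limit theorems}

The following statement is proved in section \ref{sec.proof.overlap}.

\begin{theorem}\label{th.overlap}
For every $C>0$, uniformly in $|u|,|v|\leq C$ and $\|X\|\leq1$,
\begin{equation}\label{eq.overlap}
T^n_{u,v;n}(X)=\omega(X)\,e^{-F(u-v)^2/8-i(\alpha_n(u)-\alpha_n(v))}\,\id+o(1).
\end{equation}
If $V_t$ is twice differentiable at $0$, then $\alpha_n(u)$ can be replaced by $au^2$, with $a=\beta''(0)/2$. Moreover,
\begin{equation}\label{eq.fisher}
F=4(G^*,G^*)_V=4\,\omega\big(\dot V^*\dot V+2\,{\rm Im}[\dot V^*(H\otimes\id)V]\big).
\end{equation}
\end{theorem}

Since $G^*V=i\dot V$, the last expression is also $4\,\omega(V^*(GG^*+2\,{\rm Re}[G(H\otimes\id)])V)$. This is the formula of \cite[Theorem 3]{GK}, where $H$ is denoted by $\mathcal R\circ\mathcal E(G^*)$.

Let $\mathcal G$ be the Gaussian model consisting of the coherent states $g_u\in L^2(\mathbb R)$,
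$$
g_u(q):=\pi^{-1/4}e^{-(q-\sqrt{F/2}\,u)^2/2},\qquad\langle g_u|g_v\rangle=e^{-F(u-v)^2/8}.
$$
Its quantum Fisher information is $F$.

\begin{theorem}\label{th.lan}
The pure state models {\rm(a)} and {\rm(d)}, taken with the phases $e^{-i\alpha_n(u)}$, converge weakly to $\mathcal G$. On every interval $|u|\leq C$, all four models converge strongly to $\mathcal G$.
\end{theorem}

\begin{proof}
Let $\Omega\in\hi\otimes\hi$ be a unit vector with both marginals equal to $\rho$, and put $\Omega_\eta:=(\langle\eta|\otimes\id)\Omega$. We have
$$
\langle\psi_{u,\eta,\varphi}(n)|\psi_{v,\eta',\varphi'}(n)\rangle=\langle\varphi|T^n_{u,v;n}(\kb\eta{\eta'})|\varphi'\rangle,\qquad\omega(\kb\eta{\eta'})=\langle\Omega_\eta|\Omega_{\eta'}\rangle .
$$
By \eqref{eq.overlap}, Lemma \ref{lem.gram} applies with $\tau=(u,\eta,\varphi)$. It gives isometries $J_n:\hik^{\otimes n}\to\hi\otimes\hi\otimes L^2(\mathbb R)$ such that
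$$
e^{-i\alpha_n(u)}J_n\psi_{u,\eta,\varphi}(n)\to\Omega_\eta\otimes\varphi\otimes g_u ,
$$
uniformly in $|u|\leq C$ and in the unit vectors $\eta,\varphi$. Since $\rho>0$, we have $\Omega_\eta\neq0$ and may normalise both sides. This proves weak convergence and \eqref{eq.criterion} for (d). Letting $\eta$ run through an orthonormal basis gives
$$
e^{-i\alpha_n(u)}(\id\otimes J_n)\Psi_{u,\varphi}(n)\to\Omega\otimes\varphi\otimes g_u ,
$$
which does the same for (a). Now trace out the system and take mixtures over $\varphi$. With $t=u/\sqrt n$ we obtain
$$
J_n\,\tr_\hi[V_t(n)\sigma V_t(n)^*]\,J_n^*\to\rho\otimes\sigma\otimes\kb{g_u}{g_u}
$$
in trace norm, uniformly in $u$ and in the initial state $\sigma$. The choice $\sigma=\kb\varphi\varphi$ gives \eqref{eq.criterion} for (b). For (c), take $\sigma=\rho_t$ and note that $\rho_t\to\rho$ as $t\to0$, because every limit point is stationary for $V$.
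\end{proof}

\subsection{Families within one equivalence class}

The consistency statement \cite[Corollary 1]{GK} follows without calculation.

\begin{corollary}
If all the isometries $V_t$ are equivalent, then $F=0$.
\end{corollary}

\begin{proof}
The states in model (c) do not depend on $u$. By strong convergence neither does $\kb{g_u}{g_u}$.
\end{proof}

\section{Proofs}\label{sec.proofs}

\subsection{Proof of Lemma \ref{lem.gram}}\label{sec.proof.gram}

Fix $\epsilon>0$. By compactness there are linearly independent vectors $x_{\tau_1},\dots,x_{\tau_r}$ such that the projection $P$ onto their span satisfies $\|(\id-P)x_\tau\|\leq\epsilon$ for all $\tau$. For large $n$ the vectors $x_{\tau_j}(n)$ are independent as well. Apply the Gram--Schmidt procedure to both lists, obtaining orthonormal vectors $f_j$ and $f_j(n)$. The coefficients in this procedure depend continuously on the Gram matrix, so $\langle f_j(n)|x_\tau(n)\rangle\to\langle f_j|x_\tau\rangle$ uniformly in $\tau$.

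Take any isometries $J_n$ with $J_nf_j(n)=f_j$. Then $PJ_nx_\tau(n)\to Px_\tau$ uniformly. The norms of the $x_\tau(n)$ also converge uniformly, so by Pythagoras $\|(\id-P)J_nx_\tau(n)\|\to\|(\id-P)x_\tau\|\leq\epsilon$, again uniformly. Hence
$$
\limsup_{n\to\infty}\ \inf_J\ \sup_\tau\|Jx_\tau(n)-x_\tau\|\leq2\epsilon ,
$$
where $J$ ranges over isometries. As $\epsilon$ is arbitrary, the infimum tends to zero, and it suffices to choose $J_n$ attaining it within $1/n$. \qed

\subsection{Proof of Theorem \ref{th.overlap}}\label{sec.proof.overlap}

Put $s=u/\sqrt n$ and $t=v/\sqrt n$. All error terms below are uniform in $|u|,|v|\leq C$ and $\|X\|\leq1$. Define
$$
A(X):=W_s^*(X\otimes\id)W_t,\qquad\mu:=\omega(A(\id)),\qquad\delta:=\|A-T\|=O(n^{-1/2}).
$$
Then $\|A\|\leq1$ and $|\mu|\leq1$. By \eqref{eq.gauge}, $T^n_{u,v;n}(X)=A^n(X)+o(1)$. Writing $\Delta_t:=W_t-V=t\dot W+o(t)$ and using $V^*\dot W=0$, we also have
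\begin{equation}\label{eq.E}
E:=A(\id)-\id=V^*\Delta_t+\Delta_s^*V+\Delta_s^*\Delta_t=o(n^{-1/2}).
\end{equation}

\smallskip\noindent\emph{Reduction to independent copies.}
The identity $A^m-T^m=\sum_{j=0}^{m-1}A^{m-1-j}(A-T)T^j$ and \eqref{eq.mixing} give $\|A^mQ\|\leq\|T^mQ\|+\kappa\delta$ for every $m$. Since $A(\id)-\mu\id=Q(E)$, telescoping yields
$$
A^n(X)-\mu^n\omega(X)\id=A^nQ(X)+\omega(X)\sum_{m=0}^{n-1}\mu^{n-1-m}A^mQ(E).
$$
Consequently
\begin{equation}\label{eq.iid}
\|A^n(X)-\mu^n\omega(X)\id\|\leq\|T^nQ\|+\kappa\delta+\kappa(1+n\delta)\|E\|=o(1).
\end{equation}
Here $\mu$ is the Hilbert--Schmidt inner product of the unit vectors $W_s\rho^{1/2}$ and $W_t\rho^{1/2}$, so $\mu^n$ is the overlap of $n$ independent copies of these pure states.

\smallskip\noindent\emph{The scalar limit.}
When $s=t$ we have $E=0$, and \eqref{eq.E} gives
$$
2\,{\rm Re}\,\omega(V^*\Delta_t)=-\omega(\Delta_t^*\Delta_t)=-Ft^2/4+o(t^2).
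$$
Also ${\rm Im}\,\omega(V^*\Delta_t)=\beta(t)$ and $\omega(\Delta_s^*\Delta_t)=Fst/4+o(1/n)$. Applying $\omega$ to \eqref{eq.E} for general $s,t$, we find
$$
\mu-1=-F(s-t)^2/8-i(\beta(s)-\beta(t))+o(1/n).
$$
Because $\mu-1=\omega(E)=o(n^{-1/2})$, we have $n\log\mu=n(\mu-1)+o(1)$. Together with \eqref{eq.iid} this proves \eqref{eq.overlap}. If $V_t$ is twice differentiable at $0$, then $\beta(0)=\beta'(0)=0$ gives $\beta(t)=at^2+o(t^2)$, so $\alpha_n(u)=au^2+o(1)$.

\smallskip\noindent\emph{The formulas for $F$.}
The operators $V(n;\dot V)$ and $V(n;\dot W)$ are the derivatives at $0$ of $V_t(n)$ and $W_t(n)$. By \eqref{eq.gauge} they differ in norm by at most $2\|H\|$. The $n$ terms of $V(n;\dot W)\varphi$ are orthogonal: in the inner product of two of them the final isometries cancel until one reaches $V^*\dot W=0$ or its adjoint. Thus
$$
\frac1n\|V(n;\dot W)\varphi\|^2=\frac1n\sum_{j=0}^{n-1}\langle\varphi|T^j(\dot W^*\dot W)|\varphi\rangle\longrightarrow\frac F4 .
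$$
The same limit holds with $\dot V$ in place of $\dot W$, and $G^*V=i\dot V$ gives the first equality in \eqref{eq.fisher}.

For the second, multiply each side of $\dot W-iVH=\dot V-i(H\otimes\id)V$ on the left by its adjoint. As $V^*\dot W=0$, this gives
$$
\dot W^*\dot W+H^2=\dot V^*\dot V+2\,{\rm Im}[\dot V^*(H\otimes\id)V]+T(H^2).
$$
On applying $\omega$, the terms $H^2$ and $T(H^2)$ cancel. \qed

\section{Conclusions}

We have derived both theorems of \cite{GK} from the mixing property \eqref{eq.mixing} by finite dimensional linear algebra and one telescoping estimate. In each case the proof also weakens the hypothesis. Identifiability needs only an inclusion of kernels at length $\ell+1$, and local asymptotic normality needs only differentiability at the reference point.

The proof of Theorem \ref{th.equiv} transfers exact linear relations, whereas an estimated output state provides approximate ones. It would be useful to follow such errors through the argument, and so bound the distance between two equivalence classes in terms of their outputs on $\ell+1$ units. Another question is whether the reduction \eqref{eq.iid} has an equally simple analogue for periodic chains, where the limit of the stationary output is a mixture of Gaussian models \cite{GKG}.

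\end{document}
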